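# A Short Convergence Proof for Variational Search Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem for variational search distributions (VSD; Steinberg et al., 2025). For a Gaussian process model on a finite design space, the theorem bounds the Kullback–Leibler divergence between VSD's sampling distribution and the true level-set distribution by $\mathcal O_{\mathbb P}(t^{-1/2})$. Our proof rests on one cancellation. VSD samples each design with probability at least a fixed multiple of its posterior chance of success, so an importance-weighted success indicator has a bounded second moment. No posterior variance estimates or martingale limit theorems are needed. Under the same assumptions, the argument gives the stronger rate $\mathcal O_{\mathbb P}(t^{-1})$.

## 1 Introduction

We study the convergence of VSD, an algorithm of Steinberg et al. (2025) that learns to generate designs whose measured fitness exceeds a threshold. In each round, VSD reweights a prior over designs by the probability of improvement (PI) under a Gaussian process (GP), and draws its next query from the result. Their main theorem (Theorem 2.1) shows that these distributions approach the ones that would be used if the fitness function were known.

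The difficulty is feedback: a design that looks poor is rarely queried, so the model may be slow to correct its opinion of it. The original proof shows that the sampling probabilities stay away from zero along almost every run. It converts this into a count of visits, the count into a bound on the GP posterior variance, and that bound into an estimate of the error in PI.

We avoid this chain by averaging over the unknown function. Querying a design rarely makes the importance weight of a success large, but under the posterior such a success is correspondingly unlikely, and the two effects cancel. Our contributions are: (1) a self-contained proof of the theorem from two lemmas of a few lines each, (2) the rate $t^{-1}$ in place of $t^{-1/2}$, and (3) the observation that the prior on the fitness function need not be Gaussian.

## 2 Method

This section recalls the model and the algorithm, and then states the result.

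### 2.1 The Active Generation Setting

Let $\mathcal X$ be a design space with prior $p$, and let $f:\mathcal X\to\mathbb R$ be an unknown fitness function. As in the original analysis, one design is queried per round. We observe $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$, with $\sigma_\epsilon>0$, is independent of $f$, of $x_t$ and of the past. The threshold $\tau_t$ is a function of the data $\mathcal D_t=((x_s,y_s))_{s\le t}$.

With $\Psi$ the standard normal distribution function, write

$$
L_\tau(u):=\Psi\!\left(\frac{u-\tau}{\sigma_\epsilon}\right)>0
$$

for the probability that a noisy reading of $u$ exceeds $\tau$. The target at time $t$ is the level-set distribution

$$
q_t^*(x):=p(x\mid y>\tau_t,f)\propto p(x)\,\ell_t^*(x),\qquad \ell_t^*(x):=L_{\tau_t}(f(x)).
\tag{1}
$$

### 2.2 The Search Distributions

VSD with GP-PI replaces $\ell_t^*$ by the posterior predictive probability of exceeding the threshold (Appendix A.1):

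$$
q_t(x):=p(x\mid y>\tau_t,\mathcal D_t)\propto p(x)\,\ell_t(x),\qquad \ell_t(x):=\mathbb E[\ell_t^*(x)\mid\mathcal D_t].
\tag{2}
$$

It samples from the maximizer of the evidence lower bound, which equals $\log\mathbb E_p[\ell_t]-\mathbb D_{\rm KL}[q\|q_t]$ as a function of $q$. When the variational family contains $q_t$, the next query $x_{t+1}$ therefore has law $q_t$ given $(f,\mathcal D_t)$.

### 2.3 Theoretical Analysis

We keep the five assumptions of Steinberg et al. (2025): a GP prior, a finite design space, a variational family containing $q_t$, almost surely bounded thresholds, and a design prior with full support. Probabilities are taken jointly over $f$, the queries and the noise.

**Theorem 2.1.** *Under Assumptions A.1 to A.5, VSD with GP-PI satisfies*

$$
\mathbb D_{\rm KL}\big[\,p(x\mid y>\tau_t,\mathcal D_t)\,\big\|\,p(x\mid y>\tau_t,f)\,\big]\in\mathcal O_{\mathbb P}(t^{-1})\subset\mathcal O_{\mathbb P}(t^{-1/2}).
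$$

The idea is to estimate, for each design, the probability of exceeding a fixed level $c$ that lies above all the thresholds. An importance-weighted frequency does this with mean squared error at most $1/(t\,p(x))$ (Lemma A.2). Lowering the threshold can only reduce relative errors (Lemma A.1), so $\ell_t/\ell_t^*=1+\mathcal O_{\mathbb P}(t^{-1/2})$. The divergence is at most quadratic in this error. Appendix A contains the complete proof.

## 3 Related Work

We first discuss earlier convergence analyses, and then the origins of our tools.

The only earlier proof of the theorem known to us is that of Steinberg et al. (2025, Appendix E). It passes through five lemmas and an intermediate theorem on the posterior variance. Table 1 compares its ingredients with ours.

| Ingredient | Steinberg et al. (2025) | This paper |
|---|:-:|:-:|
| GP variance recursion and comparison with a diagonal kernel | ✓ | ✗ |
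| Gaussian maximal inequality | ✓ | ✗ |
| Martingale convergence theorem | ✓ | ✗ |
| Conditional Borel–Cantelli lemma | ✓ | ✗ |
| Variance of a sum of orthogonal terms | ✗ | ✓ |
| Property of $\Psi$ used | Lipschitz | Log-concave |

*Table 1: Tools used in the two proofs (✓ used, ✗ not used).*

The better exponent can also be extracted from their argument. They bound the divergence by the sum of two terms, which they estimate separately, but that sum equals $\mathbb E_p[(\ell_t-\ell_t^*)^2/\ell_t^*]/\mathbb E_p[\ell_t]$. Our main contribution is thus the simpler route to controlling $\ell_t-\ell_t^*$.

Later work treats neighboring problems. Oliveira et al. (2025) and Oliveira (2026) analyze parametric models trained on adaptive data, using kernel confidence bounds. Qing et al. (2026) bound the GP prediction error under a distribution induced by $f$, for a different query rule based on variance reduction.

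Our estimator is that of Horvitz and Thompson (1952), in the sequential form familiar from bandit algorithms (Auer et al., 2002). Oliveira et al. (2025) use such importance-weighted utilities in a training loss, whereas our estimator appears only in the proof. Cancelling a sampling probability against a posterior probability is a known device in the analysis of Thompson sampling (Russo and Van Roy, 2016; Zimmert and Lattimore, 2019). Deducing posterior concentration from the existence of a good estimator goes back to Doob (1949). The log-concavity of $\Psi$ and the bound of the KL divergence by the $\chi^2$ divergence are classical, and we reprove both.

## 4 Conclusion

The convergence of VSD with GP-PI follows from a second-moment calculation and the log-concavity of the normal distribution function. As in the original theorem, the result is asymptotic for a fixed finite space, and its constants deteriorate when designs have small prior mass or small success probability. We have not addressed the separate results of Steinberg et al. (2025) on hit counts and neural network classifiers.

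## Appendix A Theoretical analysis for GP-PI

### A.1 Gaussian process posterior

The sampling probabilities are functions of past data alone, so they cancel in Bayes' rule. Whatever the query rule, the law of $f(x)$ given $\mathcal D_t$ is therefore the usual GP regression posterior $\mathcal N(\mu_t(x),\sigma_t^2(x))$. Consequently, the GP-PI score satisfies

$$
\Psi\!\left(\frac{\mu_t(x)-\tau_t}{\sqrt{\sigma_t^2(x)+\sigma_\epsilon^2}}\right)=\mathbb E\big[L_{\tau_t}(f(x))\mid\mathcal D_t\big],
$$

in agreement with (2). We need no further property of $\mu_t$ or $\sigma_t$.

### A.2 Background

We write $Y_t\in\mathcal O_{\mathbb P}(a_t)$ if $\lim_{C\to\infty}\limsup_{t\to\infty}\mathbb P[|Y_t|>Ca_t]=0$. By Markov's inequality, this holds whenever $\mathbb E|Y_t|\in\mathcal O(a_t)$. The property is preserved by finite maxima, and by division by a positive random variable that does not depend on $t$.

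### A.3 Auxiliary results

The first lemma says that relative errors are largest at the highest threshold.

**Lemma A.1.** *For all real $u,v$ and all $\tau\le c$,*

$$
\left|\frac{L_\tau(v)}{L_\tau(u)}-1\right|\le\frac{|L_c(v)-L_c(u)|}{L_c(u)}.
$$

*Proof.* The function $h:=\Psi'/\Psi$ is positive and decreasing, because $1/h(a)=\int_0^\infty e^{as-s^2/2}\,ds$. In the identity

$$
\log\frac{L_\tau(v)}{L_\tau(u)}=\frac1{\sigma_\epsilon}\int_u^v h\!\left(\frac{w-\tau}{\sigma_\epsilon}\right)dw,
$$

the integrand is thus positive and increasing in $\tau$. Hence $L_\tau(v)/L_\tau(u)$ lies between $1$ and $L_c(v)/L_c(u)$. ∎

### A.4 Asymptotic convergence

The following are Assumptions E.1 to E.5 of Steinberg et al. (2025). We allow the bound on the thresholds to be random, which includes the case of a deterministic bound.

**Assumption A.1.** $f\sim\mathcal{GP}(0,k)$ for a bounded positive-semidefinite kernel $k$.

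**Assumption A.2.** $\mathcal X$ is finite.

**Assumption A.3.** The variational family contains every $q_t$, so that $x_{t+1}\sim q_t$.

**Assumption A.4.** $\sup_t|\tau_t|<\infty$ almost surely.

**Assumption A.5.** $p(x)>0$ for every $x\in\mathcal X$.

The second lemma contains the cancellation.

**Lemma A.2.** *Under these assumptions, suppose that $\tau_t\le c$ for all $t$, where $c$ is a constant. Fix $x\in\mathcal X$ and set*

$$
\theta:=L_c(f(x)),\qquad W_s:=\frac{\mathbf 1[x_{s+1}=x,\ y_{s+1}>c]}{q_s(x)},\qquad \hat\theta_t:=\frac1t\sum_{s=0}^{t-1}W_s .
$$

*Then $\mathbb E[(\hat\theta_t-\theta)^2]\le 1/(t\,p(x))$ for all $t\ge1$.*

*Proof.* The normalizing constant in (2) is at most $1$, and $\ell_s^*(x)\ge\theta$. Therefore

$$
q_s(x)\ge p(x)\,\ell_s(x)\ge p(x)\,\mathbb E[\theta\mid\mathcal D_s]>0.
$$

Given $(f,\mathcal D_s)$, the event in $W_s$ has probability $q_s(x)\,\theta$. It follows that $\mathbb E[W_s\mid f,\mathcal D_s]=\theta$ and

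$$
\mathbb E[(W_s-\theta)^2]\le\mathbb E[W_s^2]=\mathbb E\!\left[\frac{\theta}{q_s(x)}\right]=\mathbb E\!\left[\frac{\mathbb E[\theta\mid\mathcal D_s]}{q_s(x)}\right]\le\frac1{p(x)}.
$$

For $r<s$, the variable $W_r-\theta$ is a function of $(f,\mathcal D_s)$, so it is orthogonal to $W_s-\theta$. Summing the $t$ second moments and dividing by $t^2$ gives the claim. ∎

**Theorem 2.1 (restated).** *Under Assumptions A.1 to A.5, $\mathbb D_{\rm KL}[q_t\|q_t^*]\in\mathcal O_{\mathbb P}(t^{-1})$.*

*Proof.* Suppose first that $\tau_t\le c$ for all $t$, where $c$ is a constant.

*Relative error.* Fix $x$, and take $\theta$ and $\hat\theta_t$ from Lemma A.2. By Lemma A.1 and the triangle inequality, for every $v\in\mathbb R$,

$$
\left|\frac{L_{\tau_t}(v)}{\ell_t^*(x)}-1\right|\le\frac{|L_c(v)-\hat\theta_t|+|\hat\theta_t-\theta|}{\theta}.
$$

Integrate $v$ against the law of $f(x)$ given $\mathcal D_t$. Since $\tau_t$ and $\hat\theta_t$ are functions of $\mathcal D_t$, we obtain

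$$
\left|\frac{\ell_t(x)}{\ell_t^*(x)}-1\right|\le\frac{\mathbb E\big[\,|\theta-\hat\theta_t|\;\big|\;\mathcal D_t\big]+|\hat\theta_t-\theta|}{\theta}.
$$

The numerator has mean $2\,\mathbb E|\hat\theta_t-\theta|\le2/\sqrt{t\,p(x)}$ by Lemma A.2. The denominator is positive and does not depend on $t$. As $\mathcal X$ is finite,

$$
\eta_t:=\max_{x\in\mathcal X}\left|\frac{\ell_t(x)}{\ell_t^*(x)}-1\right|\in\mathcal O_{\mathbb P}(t^{-1/2}).
$$

*Divergence.* By (1) and (2), $q_t/q_t^*$ is the ratio of $\ell_t/\ell_t^*$ to its mean under $q_t^*$. Both lie in $[1-\eta_t,1+\eta_t]$. On the event $\eta_t\le1/2$, whose probability tends to $1$, we thus have $|q_t/q_t^*-1|\le4\eta_t$. Using $\log a\le a-1$, on this event

$$
\mathbb D_{\rm KL}[q_t\|q_t^*]\le\sum_x q_t(x)\left(\frac{q_t(x)}{q_t^*(x)}-1\right)=\sum_x q_t^*(x)\left(\frac{q_t(x)}{q_t^*(x)}-1\right)^2\le16\,\eta_t^2 .
$$

This proves the theorem when the thresholds have a constant upper bound.

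*Random bounds.* In general, run a second copy of the algorithm with its threshold rule capped at $c$, using the same $f$, noise and sampling randomness. The case just proved applies to the copy. By induction on $t$, the two runs have the same data, thresholds, $q_t$ and $q_t^*$ on the event $\{\sup_t\tau_t\le c\}$. Hence

$$
\lim_{C\to\infty}\limsup_{t\to\infty}\mathbb P\big[t\,\mathbb D_{\rm KL}[q_t\|q_t^*]>C\big]\le\mathbb P\big[\sup\nolimits_t\tau_t>c\big],
$$

and the right side tends to $0$ as $c\to\infty$ by Assumption A.4. ∎

**Remark A.1.** Assumption A.1 served only to identify GP-PI with the conditional expectation in (2). The theorem therefore holds for any prior on $f$, provided that $\ell_t$ is computed from the corresponding posterior.
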